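# Rate-optimal moment-based estimation for hierarchical models with small, unbalanced groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical generalized linear model can be fitted quickly, and without specifying a random effect distribution, by combining group-specific estimates. These estimates are biased, and existing corrections need the average group size to diverge. This paper shows that the average size can stay bounded, because a few large groups can remove the bias of many small ones. For hierarchical logistic regression we construct a moment-based estimator of the coefficient mean and covariance that has nearly linear cost. It is consistent exactly when, for every $k$, the number of groups of size at least $k$ diverges, and no estimator is consistent over all random effect distributions under a weaker condition. Under an exponential moment bound on the effects it is minimax optimal, up to logarithms, for every collection of group sizes. When the sizes follow a power law with finite mean and the effects have sufficiently light tails, it is root-$N$ consistent and asymptotically normal. For geometric sizes and a bounded random intercept, we find the exact mean group size above which the root-$N$ rate is attainable.

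## 1. Introduction

Large grouped data sets are seldom balanced. In a recommender system, most users supply a handful of ratings while a few supply thousands. A hierarchical model describes such data by giving each of $M$ groups its own coefficient vector, drawn from a population with mean $\beta$ and covariance $\Sigma$. The task is to estimate these parameters from $N$ observations in all.

Building on Cochran (1937), Perry (2017) did this by fitting each group separately and then matching moments. The method needs no iteration across groups and no parametric random effect distribution. Its theory, however, rests on unbiased group-specific estimates, which logistic regression does not provide. Perry left open the exact conditions under which moment-based estimation is consistent for hierarchical generalized linear models.

The obstacle is the incidental parameter problem of Neyman and Scott (1948). With bounded group sizes, conditional likelihood recovers the common slopes of a logistic model (Chamberlain, 1980), but the moments of the random effects are in general not identified (see Hoshino, 2026). General remedies therefore let the group size $n$ grow. Corrections of increasing order leave a bias polynomial in $1/n$ (Waterman and Lindsay, 1996; Hahn and Newey, 2004; Bonhomme et al., 2024). Beyhum et al. (2026) obtain an exponentially small bias under regularity conditions. Corrections for unbalanced data also let the average size diverge (Fernández-Val and Weidner, 2018). None of these results gives consistency when $N/M$ stays bounded.

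In this paper we show that the relevant quantity is the sequence
$$M_k=\#\{i:n_i\ge k\},\qquad k=1,2,\dots,$$
where $n_i$ is the size of group $i$. For logistic regression with random intercepts and slopes, we prove the following.

1. Distribution-free consistent estimation is possible if and only if $M_k\to\infty$ for every $k$. Finite second moments suffice (Theorem 5.1).
2. Let $\omega$ be the largest odds, for or against success, that a group's coefficients can produce. If $E\omega^\gamma$ is bounded then, for any group sizes, the minimax error is $\sup_k(k^{2\gamma}+k^\gamma M_k)^{-1/2}$ up to powers of $\log M$ (Theorem 4.4).
3. Root-$N$ inference is possible with $N/M$ bounded. For Gaussian effects, any power-law size distribution with finite mean will do (Theorem 5.3).
4. Suppose that the sizes are geometric with mean $\mu$, as in Perry's simulations, and that $\omega\le e^B$. The root-$N$ rate is unattainable if $\mu<e^B$. In the random intercept model it is attainable if $\mu>e^B$ (Theorem 5.4).

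A single estimator achieves the first three results, without knowledge of the random effect or size distribution. For bounded effects, root-$N$ inference extends to every analytic link with positive derivative. Table 1 gives examples.

**Table 1.** Minimax error for $(\beta,\Sigma)$

| Group sizes | Random effects | Error |
|---|---|---|
| All equal to $n$ | $E\omega^\gamma\le K$ | $M^{-1/2}+n^{-\gamma}$, up to logarithms |
| Power law, index $\alpha\ge\gamma$ | $E\omega^\gamma\le K$ | $M^{-\gamma/(\alpha+\gamma)}$, up to logarithms |
| Power law, index $\alpha<\gamma$ | $E\omega^\gamma\le K$ | $M^{-1/2}$ |
| Geometric, mean above $e^B$ | Intercept only, $\omega\le e^B$ | $M^{-1/2}$ |
| Geometric, mean below $e^B$ | $\omega\le e^B$ | At least $M^{-1/2+\eta}$, some $\eta>0$ |

Several ingredients have precedents. We combine groups by the telescoping device of multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015), with levels supplied by the data. Blanchet et al. (2019) use that device to debias M-estimators on a compact parameter set, with corrections whose variances decay polynomially. We need exponential decay, at nearly the right rate for every value of an unbounded coefficient. For a single success probability, related constructions come from inverse sampling (DeGroot, 1959; Mendo, 2024) and Bernoulli factories (Nacu and Peres, 2005). Our lower bounds use moment matching in the manner of Wu and Yang (2016).

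Unequal sizes have also been studied without predictors. Lee and Kennedy (2026) show that the minimax rate for a smooth binomial mixing density depends on the whole size profile. The preprint *Replication Counts* (2026) shows that varying the sizes improves the Wasserstein rate for a distribution of means. Those rates are nonparametric. Our subject is regression coefficients, and the conditions under which the parametric rate returns.

Section 2 sets out the model and Section 3 the procedure. Sections 4 and 5 give finite-sample and asymptotic results, and Section 6 discusses extensions and limitations. Appendices A–D contain the technical proofs.

## 2. Hierarchical models

Group $i$ has a coefficient vector $\theta_i\in\mathbb R^d$ and a predictor distribution $Q_i$ on the unit ball. The pairs $(\theta_i,Q_i)$ are independent draws from an unknown distribution $G$, so effects and predictors may be arbitrarily dependent. Given these pairs, the observations $(x_{ij},y_{ij})$, $j\ge1$, are independent, with $x_{ij}\sim Q_i$ and
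$$\Pr(y_{ij}=1\mid x_{ij},\theta_i,Q_i)=F(x_{ij}^T\theta_i),\qquad F(t)=(1+e^{-t})^{-1}. \tag{1}$$
We see the first $n_i$ observations of group $i$. The sizes are fixed numbers, or are random and independent of everything else.

The targets are $\beta=E\theta_i$ and $\Sigma=\operatorname{cov}(\theta_i)$. A fixed effect with no matching random effect is a coordinate with variance zero. We impose no rank condition on the observed predictor matrices. The *random intercept model* is the case $d=1$, $x_{ij}=1$.

We drop the index $i$ when discussing one group, and write $E_\theta$ for expectation given $(\theta,Q)$. The Euclidean and Frobenius norms are both written $|\cdot|$. Positive constants $c$ and $C$ may change from line to line. They depend only on $d$ and on the constants in the stated assumptions.

## 3. Moment-based estimation

### 3.1. Overview

Weighted averaging fails when groups are small. In the random intercept model with non-empty groups, Perry's estimator averages the Firth estimates $\hat\theta_i=\operatorname{logit}\hat p_i$, where $\hat p_i=(\sum_jy_{ij}+1/2)/(n_i+1)$. The weights are $W(v_i)$, where $v_i=n_i\hat p_i(1-\hat p_i)\ge3/16$. For each of his three weight choices, $W(v)$ is non-decreasing and $W(v)/v$ is non-increasing. Hence $1\le W(v_i)/W(3/16)\le16v_i/3$. Since $v_i|\hat\theta_i|\le n_i/4$, the weighted average never exceeds $4N/(3M)$ in absolute value. If $N/M$ is bounded, it is inconsistent for all large $\beta$.

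We will instead write the target as a series whose later terms require more observations, and average each term over the groups large enough to supply it.

### 3.2. Intuition from the random intercept model

Let $p=F(\theta)$. Read a group's responses until both outcomes have appeared, and let $R$ be the length of the opening run. Set $Z=\pm\sum_{t\le R}1/t$, with a plus sign for a run of successes. Then
$$E_\theta Z=\sum_{t\ge1}\frac{p^t-(1-p)^t}{t}=\theta .$$
Repeating this on the following responses gives a conditionally independent copy $Z'$. Thus $\Delta=(Z,ZZ')$ has conditional mean $(\theta,\theta^2)$.

Let $\tau$ be the total number of responses read. A group may run out of data before time $\tau$. However, $\Delta1\{\tau=k\}$ can be computed in every group of size at least $k$, and these terms sum to $\Delta$. If $|\theta|\le B$, then $\Pr(\tau=k)\le kF(B)^{k-2}$, so
$$E\big(|\Delta|^21\{\tau=k\}\big)\le2k^5F(B)^{k-2}. \tag{2}$$
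The late terms are available in few groups, but they are so small that few groups are needed.

### 3.3. The general procedure

Let $f(z)$ be the vector with components $z_a$ and $z_az_b$, for $1\le a,b\le d$, and let $\psi=Ef(\theta)$. Suppose that each group has random vectors $\Delta_m$ and finite positive times $\tau_m$, $m\ge1$, with the following properties:

(a) $\Delta_m1\{\tau_m=t\}$ can be computed from the first $t$ observations, possibly with auxiliary randomization;

(b) $\sum_mE|\Delta_m|<\infty$ and $\sum_mE\Delta_m=\psi$.

Choose checkpoints $0=k_0<k_1<\cdots$. Unless stated otherwise, $k_l=2^l$ for $l\ge1$. Define
$$\delta_{il}=\sum_m\Delta_{im}1\{k_{l-1}<\tau_{im}\le k_l\},\qquad \bar\delta_l=\frac1{M_{k_l}}\sum_{i:\,n_i\ge k_l}\delta_{il},\qquad \hat\psi=\sum_{l\ge1}\bar\delta_l, \tag{3}$$
where an empty average is zero. Take $\hat\beta$ to be the first-moment part of $\hat\psi$, and $\hat\Sigma$ to be the second-moment part minus $\hat\beta\hat\beta^T$.

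With $e_l=\bar\delta_l-E\delta_l$, we have $\hat\psi-\psi=\sum_le_l$. For fixed sizes, including the case $M_{k_l}=0$,
$$E|e_l|\le2E|\delta_l|,\qquad E|e_l|^2\le\frac{2E|\delta_l|^2}{1+M_{k_l}}. \tag{4}$$

### 3.4. Application to hierarchical logistic regression

With continuous predictors no success probability is repeated, so runs are of no use. We build $(\Delta_m,\tau_m)$ from a Newton interpolation series whose nodes are pilot estimates.

Fix a constant $\Lambda$, which will depend only on $d$. Split a group's observations into consecutive *epochs*. An epoch runs trials $t=1,2,\dots$, with block length $L=2^t$, as follows.

1. From the next $L$ observations (the pilot block), compute any $w$ whose log-likelihood is within 1 of the supremum. Such a $w$ exists even under separation.
2. From the following $L$ observations (the score block), compute
$$I=\sum_jx_jx_j^TF'(x_j^Tw),\qquad \xi=\sum_jx_j\{y_j-F(x_j^Tw)\}.$$
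3. End the epoch if $\lambda=\lambda_{\min}(I)\ge\Lambda t$.

Let $T$ be the number of observations used. From the final trial define
$$H(z)=\sum_jx_jx_j^T\int_0^1F'\big(x_j^T\{w+u(z-w)\}\big)\,du,$$
with the sum over the score block. For a scalar analytic function $\phi$, let $D\phi(z)$ be the vector of divided differences
$$D_a\phi(z)=\frac{\phi(z_1,\dots,z_a,w_{a+1},\dots,w_d)-\phi(z_1,\dots,z_{a-1},w_a,\dots,w_d)}{z_a-w_a}.$$
Set
$$g(z)=\frac{D\phi(z)+(z-w)\{\phi(z)-\phi(w)\}}{1+(z-w)^T(z-w)},\qquad (\mathcal R\phi)(z)=g(z)^TH(z)^{-1}\xi .$$
The divided differences telescope, so $g(z)^T(z-w)=\phi(z)-\phi(w)$. The denominator makes $g$ decay fast enough to offset the growth of $H^{-1}$.

Let $\mathcal F$ contain everything in the epoch except the responses in its final score block. The stopping rule does not use those responses, so $E_\theta(\xi\mid\mathcal F)=H(\theta)(\theta-w)$. Therefore
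$$E_\theta\{(\mathcal R\phi)(\theta)\mid\mathcal F\}=\phi(\theta)-\phi(w). \tag{5}$$
The error of the plug-in estimate $\phi(w)$ thus equals, on average, the value at $\theta$ of a new known function. The next epoch takes that function as its target. Indexing epochs by $m$ and working componentwise, define
$$f_0=f,\qquad f_m=\mathcal R_mf_{m-1},\qquad \Delta_m=f_{m-1}(w_m),\qquad \tau_m=T_1+\dots+T_m. \tag{6}$$

To compute $\Delta_1,\dots,\Delta_J$, store $f_{m-1}$ on the product grid formed from the coordinates of $w_m,\dots,w_J$. These values determine $f_m$ on the next grid. Ties among coordinates can be avoided by slightly jittering the pilots. For fixed $d$ the cost is $O(n_iJ^d)$ in group $i$.

By Proposition 4.1 below, stopping after $\lceil\log_2M\rceil$ epochs changes $\hat\psi$ by $O(1/M)$ in mean, which affects none of our results. The total cost is then $O\{N(\log M)^d\}$, plus logistic fits on disjoint blocks of the data. All groups can be processed in parallel.

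## 4. Finite sample properties

### 4.1. Theoretical framework

The difficulty of a group is measured by
$$s=1\Big/\lambda_{\min}\Big\{\int xx^TF'(x^T\theta)\,dQ(x)\Big\}\ge4,$$
the number of observations needed for unit information in every direction.

**Assumption 1.** Model (1) holds, $E|\theta|^2<\infty$, and $s<\infty$ almost surely.

The last condition says that $\int xx^TdQ$ is non-singular. For rates and lower bounds we need a quantitative version and an intercept.

**Assumption 2.** Almost surely, $Q$ is supported on a given set $\mathcal X$ in the unit ball and satisfies $\lambda_{\min}(\int xx^TdQ)\ge\kappa>0$. There is a vector $v_0$ with $x^Tv_0=1$ on $\mathcal X$.

We take $\mathcal X$ and $\kappa$ to admit at least one such distribution, $Q_0$. Define the largest odds $\omega=\exp(\sup_{x\in\mathcal X}|x^T\theta|)$. Since $F'(t)\ge e^{-|t|}/4$, Assumption 2 gives
$$s\le4\omega/\kappa,\qquad |\theta|\le\kappa^{-1/2}\log\omega. \tag{7}$$

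Among distributions satisfying both assumptions, let $\mathcal G_{\gamma,K}$ contain those with $E\omega^\gamma\le K$, and let $\mathcal G_B$ contain those with $\omega\le e^B$. Here $\gamma>0$, $K>1$ and $B>0$. Gaussian effects have $E\omega^\gamma<\infty$ for every $\gamma$.

We use the loss $\min\{1,|\hat\beta-\beta|+|\hat\Sigma-\Sigma|\}$. Write $\hat R(\mathcal G)$ for the maximum risk over $\mathcal G$ of the estimator defined by (3) and (6). Write $R^*(\mathcal G)$ for the minimax risk over all estimators.

### 4.2. Unbiasedness and concentration

The central fact is that the series (6) is exactly unbiased and is essentially complete after order $s\log s$ observations.

**Proposition 4.1.** *There are constants $\Lambda$, $c$ and $C$, depending only on $d$, such that the following holds for every $(\theta,Q)$ with $s<\infty$. With $\rho=c/(s\log s)$,*
$$\sum_mE_\theta\Delta_m=f(\theta),\qquad E_\theta\big(|\Delta_m|^2e^{\rho\tau_m}\big)\le C(1+|\theta|)^44^{-m}.$$
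*Consequently,*
$$E_\theta|\delta_l|^2\le C(1+|\theta|)^4e^{-\rho k_l/2}. \tag{8}$$

*Proof.* We use Lemmas 4.2 and 4.3, stated after the proof, together with their notation. Fix one component of $f$ and an index $m$. Put $R=\max(|\theta|,|w_1|,\dots,|w_m|)$. On $U_R$ we have $|f|\le(1+R)^2$, and $1+R\le(2+|\theta|)A_1\cdots A_m$. Lemma 4.2 is deterministic, so we may apply it repeatedly on this random box. It gives
$$|\Delta_m|\le(2+|\theta|)^2A_m^2\prod_{j<m}A_j^2V_j,\qquad |f_m(\theta)|\le(2+|\theta|)^2\prod_{j\le m}A_j^2V_j .$$

Given $(\theta,Q)$, the epochs are independent and identically distributed. Lemma 4.3 therefore yields the bound on $\Delta_m$, and also $E_\theta|f_m(\theta)|^2\le(2+|\theta|)^44^{-m}$.

By (5), applied conditionally on the earlier epochs, $E_\theta\Delta_m=E_\theta f_{m-1}(\theta)-E_\theta f_m(\theta)$. Summing over $m$ proves unbiasedness. Finally, $|\delta_l|\le e^{-\rho k_{l-1}/2}\sum_m|\Delta_m|e^{\rho\tau_m/2}$, and Minkowski's inequality gives (8). ∎

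Under Assumption 1, Proposition 4.1 verifies property (b) of Section 3.3. The two lemmas are proved in Appendices A and B.

**Lemma 4.2.** *Let $r=1/(2\sqrt d)$ and*
$$U_R=\{z\in\mathbb C^d:|\operatorname{Re}z_a|<R+r,\ |\operatorname{Im}z_a|<r\text{ for all }a\}.$$
*If $|w|\le R$ and $\phi$ is bounded and holomorphic on $U_R$, then so is $\mathcal R\phi$, and*
$$\sup_{U_R}|\mathcal R\phi|\le V\sup_{U_R}|\phi|,\qquad V=16d\,(\xi^TI^{-1}\xi/\lambda)^{1/2}.$$

**Lemma 4.3.** *Let $A=1$ if $|w-\theta|\le1$, and $A=1+|w|$ otherwise. For suitable $\Lambda$ and $c$, depending only on $d$, and $\rho=c/(s\log s)$,*
$$E_\theta(A^4V^2e^{\rho T})\le1/4,\qquad E_\theta(A^4e^{\rho T})\le4 .$$

### 4.3. Minimax optimality

**Theorem 4.4.** *Let $M\ge2$ and let $n_1,\dots,n_M$ be any fixed sizes.*

(a) *With $r_\gamma=\sup_{k\ge1}(k^{2\gamma}+k^\gamma M_k)^{-1/2}$,*
$$c(\log M)^{-3\gamma}r_\gamma\le R^*(\mathcal G_{\gamma,K})\le\hat R(\mathcal G_{\gamma,K})\le C(\log M)^{5+\gamma}r_\gamma .$$

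(b) *For bounded effects,*
$$c\sup_{k\ge1}\frac{e^{-Ck}}{(1+M_k)^{1/2}}\le R^*(\mathcal G_B)\le\hat R(\mathcal G_B)\le C\sup_{k\ge1}\frac{e^{-ck}}{(1+M_k)^{1/2}} .$$

*Proof.* In both classes $|\beta|\le C$, so the loss is at most $C|\hat\psi-\psi|\le C\sum_l|e_l|$. Write $k=2^l$. By (7) and (8), both $E_\theta|\delta_l|$ and $E_\theta|\delta_l|^2$ are at most
$$C(1+\log\omega)^4\exp\Big\{-\frac{ck}{\omega(1+\log\omega)}\Big\}. \tag{9}$$
In $\mathcal G_B$ this is at most $Ce^{-ck}$. Summing the square roots of the second bound in (4) proves the upper bound in (b).

For (a), expression (9) is at most $C(\omega/k)^\gamma(\log k)^{4+\gamma}$. When $\omega\le k$ this follows from $e^{-x}\le Cx^{-\gamma}$. When $\omega>k$ it follows from $(1+\log\omega)^4\omega^{-\gamma}\le C(\log k)^4k^{-\gamma}$. Hence
$$E|\delta_l|+E|\delta_l|^2\le Ck^{-\gamma}(\log k)^{4+\gamma}. \tag{10}$$
Taking the better of the two bounds in (4) gives
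$$E|e_l|\le C(\log k)^{4+\gamma}(k^{2\gamma}+k^\gamma M_k)^{-1/2}.$$
There are $O(\log M)$ levels with $k^{2\gamma}\le M$, and each contributes at most $C(\log M)^{4+\gamma}r_\gamma$. The other levels contribute at most $C(\log M)^{4+\gamma}M^{-1/2}$ in total. Since $r_\gamma\ge(1+M)^{-1/2}$, the upper bound follows.

For the lower bounds, call $G_+$ and $G_-$ *confusable* if the distributions that they induce on the full data are within total variation distance $1/2$. By Le Cam's two-point argument, every estimator then has risk at least $\min(1,|\beta_+-\beta_-|)/4$ at one of them. Apply parts (a) and (b) of Lemma 4.5 and take the supremum over $k$. ∎

**Lemma 4.5.**

(a) *For every $k\ge1$ there is a confusable pair in $\mathcal G_{\gamma,K}$ with*
$$|\beta_+-\beta_-|\ge c(\log M)^{-3\gamma}(k^{2\gamma}+k^\gamma M_k)^{-1/2}.$$

(b) *For every $k\ge1$ and $m\ge0$ there is a pair in $\mathcal G_B$ with $|\beta_+-\beta_-|\ge ce^{-Ck}(1+m)^{-1/2}$ that is confusable for all sizes with $M_k\le m$.*

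(c) *Let the sizes be independent and geometric on $\{0,1,\dots\}$ with mean $\mu\in(0,e^B)$. There is an $\eta>0$ such that, for all large $M$, some confusable pair in $\mathcal G_B$ has $|\beta_+-\beta_-|\ge M^{-1/2+\eta}$.*

Appendix C gives the proof. Part (b) with $k=1$ and $m=M$ shows that the minimax risk is always at least $cM^{-1/2}$. This applies to $\mathcal G_{\gamma,K}$ too, since it contains $\mathcal G_B$ for small $B$.

Theorem 4.4 shows that balanced designs are not rate optimal. If every $n_i=n\ge1$, then
$$r_\gamma=\max\{(1+M)^{-1/2},(n+1)^{-\gamma}\}\ge cN^{-\gamma/(2\gamma+1)}.$$
If instead $n_i=\lfloor(M/i)^{1/\alpha}\rfloor$, then $M_k=\lfloor Mk^{-\alpha}\rfloor$, and $r_\gamma$ has order $M^{-\min\{1/2,\,\gamma/(\alpha+\gamma)\}}$. When $\alpha<\gamma$, (4) and (10) give risk $O(M^{-1/2})$ with no logarithm. For $1<\alpha<\gamma$ we also have $N=O(M)$, so this design beats every balanced design by a power of $N$.

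## 5. Asymptotic properties

We first consider an arbitrary sequence of fixed size configurations.

**Theorem 5.1 (consistency).** *Fix any class $\mathcal G_B$. The following are equivalent.*

(a) *$M_k\to\infty$ for every $k$.*

(b) *$(\hat\beta,\hat\Sigma)\to(\beta,\Sigma)$ in probability for every $G$ satisfying Assumption 1.*

(c) *Some estimator of $\beta$ is consistent at every $G\in\mathcal G_B$.*

*Proof.* Suppose (a). The $L^1$ law of large numbers gives $E|e_l|\to0$ for each $l$. Also $E|e_l|\le2E|\delta_l|$, and
$$\sum_lE|\delta_l|\le\sum_mE|\Delta_m|\le CE(1+|\theta|)^2<\infty.$$
Dominated convergence gives $E|\hat\psi-\psi|\to0$, proving (b). Clearly (b) implies (c).

If (a) fails, then $M_k\le m$ along a subsequence, for some $k$ and $m$. Lemma 4.5(b) supplies two fixed distributions with different means that are confusable along this subsequence. This contradicts (c). ∎

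Now let the sizes be independent and identically distributed, with $S(k)=\Pr(n_i\ge k)>0$ for all $k$. If $En_i<\infty$, then $N/M\to En_i$ almost surely, and the root-$M$ and root-$N$ rates coincide.

**Proposition 5.2.** *For any construction as in Section 3.3, suppose that*
$$\sum_l\{E|\delta_l|^2/S(k_l)\}^{1/2}<\infty. \tag{11}$$
*Then $ME|\hat\psi-\psi|^2$ is at most twice the square of this sum, and $M^{1/2}(\hat\psi-\psi)$ converges in distribution to $N(0,\Omega)$, where*
$$\Omega=\operatorname{cov}\Big\{\sum_l\frac{1\{n\ge k_l\}}{S(k_l)}(\delta_l-E\delta_l)\Big\}.$$
*Further, $M^{-1}\sum_i\hat\zeta_i\hat\zeta_i^T\to\Omega$ in probability, where $\hat\zeta_i=\sum_{l:\,k_l\le n_i}(M/M_{k_l})(\delta_{il}-\bar\delta_l)$.*

*Proof.* Since $M_k$ is binomial, $E(1+M_k)^{-1}\le\{MS(k)\}^{-1}$. By (4),
$$ME|e_l|^2\le2E|\delta_l|^2/S(k_l).$$
Minkowski's inequality gives the first claim. It also shows that the levels beyond $l_0$ contribute to $M^{1/2}(\hat\psi-\psi)$ an amount that tends to zero in $L^2$ as $l_0\to\infty$, uniformly in $M$. The same holds for the series defining $\Omega$. For the first $l_0$ levels, apply the central limit theorem together with $M_{k_l}/M\to S(k_l)$. Then let $l_0\to\infty$.

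Write $\hat\zeta_{il}$ for the $l$th term of $\hat\zeta_i$, taken as zero if $n_i<k_l$. The expectation of $M^{-1}\sum_i|\hat\zeta_{il}|^2$ is also at most $2E|\delta_l|^2/S(k_l)$. The same truncation, with the law of large numbers, proves the last claim. ∎

**Theorem 5.3 (asymptotic normality).** *Let Assumptions 1 and 2 hold. There is an $a_0>0$, depending only on $d$ and $\kappa$, such that either of the following conditions implies (11):*

(a) *$\inf_{k\ge1}k^\alpha S(k)>0$ and $E\omega^\gamma<\infty$, for some $\gamma>\alpha>0$;*

(b) *$\omega\le e^B$ and $\inf_{k\ge1}e^{ak}S(k)>0$, with $a=a_0e^{-B}/(1+B)$.*

*In either case, $M^{1/2}(\hat\beta-\beta,\hat\Sigma-\Sigma)$ is asymptotically normal with mean zero and a consistently estimable covariance.*

*Proof.* In case (a), (10) bounds the $l$th term of (11) by $Cl^{2+\gamma/2}2^{-l(\gamma-\alpha)/2}$. In case (b), (7) and (8) give $E|\delta_l|^2\le C\exp\{-c_1e^{-B}k_l/(1+B)\}$, with $c_1$ depending only on $d$ and $\kappa$. Take $a_0=c_1/2$. Proposition 5.2 and the delta method complete the proof. ∎

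Some restriction like the one in case (b) is necessary.

**Theorem 5.4 (critical mean group size).** *Let the sizes be geometric on $\{0,1,\dots\}$ with mean $\mu>0$.*

(a) *If $\mu<e^B$, then $R^*(\mathcal G_B)\ge M^{-1/2+\eta}$ for some $\eta>0$ and all large $M$.*

(b) *If $\mu\ge(1+B)e^B/a_0$, then $R^*(\mathcal G_B)=O(M^{-1/2})$, and an asymptotically normal moment-based estimator attains this rate.*

(c) *In the random intercept model, the conclusion of (b) holds for every $\mu>e^B$.*

*Proof.* Part (a) follows from Lemma 4.5(c), after decreasing $\eta$. For (b), note that $S(k)=\{\mu/(1+\mu)\}^k\ge e^{-k/\mu}$. Theorem 5.3(b) applies, and its proof bounds (11) uniformly over $\mathcal G_B$.

For (c), use the construction of Section 3.2 with checkpoints $k_l=l$. By (2), the sum (11) is uniformly bounded if $F(B)<\mu/(1+\mu)$. This inequality is equivalent to $\mu>e^B$. ∎

For bounded effects, the positive results need neither the logistic link nor a likelihood. Appendix D proves the following.

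**Proposition 5.5.** *Replace (1) by the condition that $y$ has conditional mean $F(x^T\theta)$ and conditional variance at most $\sigma^2$, where $F$ is real analytic and $F'>0$. Suppose that $|\theta|\le B$ and $\lambda_{\min}(\int xx^TdQ)\ge\kappa$, with $B$, $\kappa$ and $\sigma^2$ known. With modified epochs, the conclusions of Proposition 4.1 hold with a constant $\rho>0$. The estimator (3) then satisfies the upper bound in Theorem 4.4(b), and Proposition 5.2 applies whenever $\inf_ke^{\rho k/4}S(k)>0$.*

This covers a probit model with common slopes and bounded intercepts that depend arbitrarily on the predictor distribution. With two observations per group, Chamberlain (2010) showed that root-$M$ estimation of common slopes is special to the logistic link. With geometric sizes of sufficiently large but fixed mean, Proposition 5.5 gives that rate for the probit link as well.

## 6. Discussion

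We have found the exact condition on group sizes for distribution-free consistent estimation in hierarchical logistic regression, and a moment-based estimator that is consistent whenever the condition holds. This answers Perry's question for a modified procedure. Section 3.1 shows that some modification is unavoidable. By Theorem 4.4(a), no method, whatever its computational cost, improves on the resulting worst-case rate over $\mathcal G_{\gamma,K}$ by more than a power of $\log M$.

Two extensions need no new argument. First, the proof of Proposition 4.1 uses only that $f$ is holomorphic with at most quadratic growth on $\bigcup_RU_R$. It therefore covers average predicted probabilities $EF(x^T\theta)$ for $|x|\le1$. Second, group-level predictors can be included by writing $\theta_i=\Gamma_i\beta+u_i$. Here $\Gamma_i$ is a bounded observed matrix drawn with the group, $E(u_i\mid\Gamma_i)=0$, and $E(\Gamma_i^T\Gamma_i)$ is invertible. The parameters are smooth functions of moments of $\Gamma_i$, of $\psi$, and of $E(\Gamma_i\otimes\theta_i)$. The last is estimated by multiplying $\delta_{il}$ by the entries of $\Gamma_i$, so consistency and asymptotic normality carry over.

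The main restriction is that size must be unrelated to a group's coefficients and predictor distribution, since large groups stand in for small ones. We also require independent observations within groups, which excludes lagged responses as predictors.

Our results concern rates. The constant $\Lambda$ produced by the proof is large, the procedure discards data, and we make no claim about efficiency or performance at practical sample sizes. Three gaps remain: the logarithms in Theorem 4.4(a), the constants in the exponents of Theorem 4.4(b), and the exact critical mean size for models with slopes.

## References

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026) Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Blanchet, J. H., Glynn, P. W. and Pei, Y. (2019) Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929.

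Bonhomme, S., Jochmans, K. and Weidner, M. (2024) A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Chamberlain, G. (1980) Analysis of covariance with qualitative data. *Rev. Econ. Stud.*, 47, 225–238.

Chamberlain, G. (2010) Binary response models for panel data: identification and information. *Econometrica*, 78, 159–168.

Cochran, W. G. (1937) Problems arising in the analysis of a series of similar experiments. *J. R. Statist. Soc.*, Suppl., 4, 102–118.

DeGroot, M. H. (1959) Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.*, 30, 80–101.

Fernández-Val, I. and Weidner, M. (2018) Fixed effects estimation of large-$T$ panel data models. *Annu. Rev. Econ.*, 10, 109–138.

Giles, M. B. (2008) Multilevel Monte Carlo path simulation. *Oper. Res.*, 56, 607–617.

Hahn, J. and Newey, W. (2004) Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica*, 72, 1295–1319.

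Hoshino, T. (2026) Consistent regression involving random effects without retaining individual records. arXiv:2612.32361.

Lee, J. and Kennedy, E. H. (2026) Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Mendo, L. (2024) Estimating odds and log odds with guaranteed accuracy. arXiv:2404.17705.

Nacu, Ş. and Peres, Y. (2005) Fast simulation of new coins from old. *Ann. Appl. Probab.*, 15, 93–115.

Neyman, J. and Scott, E. L. (1948) Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1–32.

Perry, P. O. (2017) Fast moment-based estimation for hierarchical models. *J. R. Statist. Soc.* B, 79, 267–291. arXiv:1504.04941.

*Replication Counts for Estimating a Distribution of Means* (2026) Preprint, arXiv:2612.50815.

Rhee, C.-H. and Glynn, P. W. (2015) Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63, 1026–1043.

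Tropp, J. A. (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 389–434.

Waterman, R. P. and Lindsay, B. G. (1996) Projected score methods for approximating conditional scores. *Biometrika*, 83, 1–13.

Wu, Y. and Yang, P. (2016) Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62, 3702–3720.

## Appendix A. Proof of Lemma 4.2

Normalize so that $\sup_{U_R}|\phi|\le1$. Fix $z\in U_R$ and put $b=|z-w|$. Note that $|\operatorname{Im}z|\le1/2$.

*Step 1: the bound on $g$.* Since $U_R$ is a product set, $D_a\phi$ is defined and holomorphic on it, the singularity at $z_a=w_a$ being removable. Where $|z_a-w_a|\ge r$, we have $|D_a\phi|\le2/r$. The maximum principle in $z_a$, on discs about $w_a$ of radius increasing to $r$, gives the same bound elsewhere. Thus $|D\phi|\le2\sqrt d/r=4d$. Also,
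$$\operatorname{Re}\{1+(z-w)^T(z-w)\}=1+b^2-2|\operatorname{Im}z|^2\ge\tfrac12+b^2\ge(1+b)^2/3 .$$
Hence $g$ is holomorphic, and
$$|g(z)|\le\frac{3(4d+2b)}{(1+b)^2}\le\frac{12d}{1+b}.$$

*Step 2: the bound on $H^{-1}$.* We have $F'(\zeta)=1/(2+2\cosh\zeta)$. For real $t$ and $|v|\le1/2$,
$$\operatorname{Re}F'(t+iv)=\frac{1+\cosh t\cos v}{2(\cosh t+\cos v)^2}\ge F'(t)\cos v\ge\tfrac34F'(t).$$
For real arguments, $F'(t+h)\ge e^{-|h|}F'(t)$. Moreover, $\int_0^1e^{-ub}du\ge1/(1+b)$. The Hermitian part of $H(z)$ therefore dominates $3I/\{4(1+b)\}$, where $I$ is the information matrix of the score block.

A matrix whose Hermitian part has all eigenvalues at least $\epsilon>0$ has an inverse of operator norm at most $1/\epsilon$. Applying this to $I^{-1/2}H(z)I^{-1/2}$ shows that $H^{-1}$ is holomorphic on $U_R$, with
$$|H(z)^{-1}\xi|\le\tfrac43(1+b)\lambda^{-1/2}|I^{-1/2}\xi| .$$
Multiplying the bounds from the two steps proves the lemma. ∎

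## Appendix B. Proof of Lemma 4.3

Throughout, we condition on $(\theta,Q)$. We regard all trials $t\ge1$ as defined on the infinite sequence of observations, whether or not the epoch has already ended.

Let $h(a,b)$ be the Hellinger distance between Bernoulli distributions with means $F(a)$ and $F(b)$, that is, the Euclidean distance between their vectors of root probabilities. For a trial with block length $L$, set
$$D=\sum_jh(x_j^T\theta,x_j^Tw)^2,\qquad I(v)=\sum_jx_jx_j^TF'(x_j^Tv),$$
with both sums over the score block.

*Step 1: elementary inequalities.* Writing $h=h(a,b)$, we claim that
$$|F(a)-F(b)|\le3hF'(b)^{1/2}+h^2,\qquad F'(a)\le4F'(b)+2h^2, \tag{12}$$
$$h^2\ge F'(b)\min(|a-b|,1)^2/16. \tag{13}$$
For (12), let $q$ be the probability of the less likely outcome under $b$, and let $q'$ be the probability of that outcome under $a$. Then $q\le2F'(b)$, $F'(a)\le q'$ and $|\sqrt{q'}-\sqrt q|\le h$. Both inequalities follow.

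For (13), let $\varphi=\arcsin\sqrt F$, so that $\varphi'=\sqrt{F'}/2$. With $\chi=|\varphi(a)-\varphi(b)|\le\pi/2$, we have $h=2\sin(\chi/2)\ge0.9\chi$. Also $\chi\ge\frac12e^{-1/2}F'(b)^{1/2}\min(|a-b|,1)$. Together these give (13).

If $|w-\theta|>1$ and $v$ is the unit vector along $w-\theta$, then $\min\{|x^T(w-\theta)|,1\}\ge|x^Tv|$. By (13) and the symmetry of $h$,
$$|w-\theta|>1\quad\Longrightarrow\quad16D\ge\max\big[\lambda_{\min}\{I(w)\},\lambda_{\min}\{I(\theta)\}\big]. \tag{14}$$

*Step 2: accuracy of the pilot.* We show that
$$\Pr(D\ge u)\le CL^{2d}e^{-u/8}. \tag{15}$$
Number the pilot block $1,\dots,L$ and the score block $L+1,\dots,2L$. Condition on the unordered pairs $\{x_j,x_{L+j}\}$. Independent fair coins then decide which member of each pair is in the pilot block.

Partition $\mathbb R^d$ into cells according to the vector $(\lfloor LF(x_j^Tv)\rfloor)_{j\le2L}$. This partition depends only on the unordered pairs. It is determined by at most $2L^2$ hyperplanes, so it has at most $CL^{2d}$ cells.

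Fix a cell. Let $p_v(y\mid x)$ be the response distribution at coefficient $v$, and let $\bar p(y\mid x_j)$ be its supremum over the cell. Then $\sum_y\bar p(y\mid x_j)\le1+1/L$. Put
$$b_j=\sum_y\{\bar p(y\mid x_j)^{1/2}-p_\theta(y\mid x_j)^{1/2}\}^2,\qquad \bar D=\sum_{j\le2L}b_j,\qquad Y=\prod_{j\le L}\Big\{\frac{\bar p(y_j\mid x_j)}{p_\theta(y_j\mid x_j)}\Big\}^{1/2}.$$
Averaging over the coins and the responses gives
$$EY\le\prod_{j\le L}\Big(1+\frac1{2L}-\frac{b_j+b_{L+j}}4\Big)\le e^{1/2-\bar D/4}.$$
If $w$ lies in the cell, then $Y\ge e^{-1/2}$ by the definition of the pilot. By Markov's inequality, this event has probability at most $e^{1-\bar D/4}$.

On the same event,
$$h(x_j^T\theta,x_j^Tw)^2\le2b_j+2\sum_y\{\bar p(y\mid x_j)-p_w(y\mid x_j)\}\le2b_j+2/L,$$
so $D\le2\bar D+2$. Summing over the cells with $\bar D\ge(u-2)/2$ proves (15).

*Step 3: the length of an epoch.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose that a sum of independent positive semidefinite $d\times d$ matrices, each of operator norm at most $b$, has an expectation with smallest eigenvalue $m$. Then the smallest eigenvalue of the sum is below $m/2$ with probability at most $de^{-m/(8b)}$. Hence
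$$\Pr[\lambda_{\min}\{I(\theta)\}<L/(2s)]\le de^{-L/(2s)}.$$

Suppose that $\lambda_{\min}\{I(\theta)\}\ge L/(2s)$ and $D<L/(32s)$. By (14), $|w-\theta|\le1$, so $I(w)\succeq I(\theta)/e$ and $\lambda\ge L/(2es)$. This exceeds $\Lambda\log_2L$ once $L\ge C_1s\log s$, where $C_1$ depends only on $d$ and $\Lambda$. After increasing $C_1$, such a trial fails the stopping test with probability at most
$$de^{-L/(2s)}+CL^{2d}e^{-L/(256s)}\le e^{-L/(512s)}.$$

An epoch that ends at block length $L$ has $T<4L$. So if $T>u\ge8C_1s\log s$, the trial with $L\in(u/8,u/4]$ failed. Thus $\Pr(T>u)\le e^{-u/(4096s)}$ for these $u$. Integrating gives
$$Ee^{2\rho T}\le4,\qquad\rho=c/(s\log s), \tag{16}$$
for a small enough $c$ depending only on $d$ and $\Lambda$.

*Step 4: the multiplier.* The variables $T$, $A$, $I$ and $D$ of the final trial are $\mathcal F$-measurable. By (12) and the Cauchy–Schwarz inequality,
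$$|I^{-1/2}E(\xi\mid\mathcal F)|\le3D^{1/2}+D\lambda^{-1/2},\qquad \operatorname{tr}\{I^{-1}\operatorname{cov}(\xi\mid\mathcal F)\}\le4d+2D/\lambda .$$
Take $\Lambda>256$, so that in particular $\lambda\ge1$. Then
$$W:=E(A^4V^2\mid\mathcal F)\le CA^4\{(1+D)/\lambda+(D/\lambda)^2\}.$$
In this step, $C$ does not depend on $\Lambda$.

Call trial $t$ *bad* if $D>\Lambda^{1/2}t$. If the final trial is not bad, then $D\le\lambda\Lambda^{-1/2}<\lambda/16$. By (14), $A=1$, and so $W\le C\Lambda^{-1/2}$.

In every case,
$$\lambda|w|^2\le\sum_j(x_j^Tw)^2F'(x_j^Tw)\le L,$$
so $A^4\le16L^2$. Since $D\le2L$, it follows that $W\le CL^4$. Applying (15) to each trial gives
$$EW^2\le C/\Lambda+\epsilon_\Lambda,\qquad EA^8\le1+\epsilon_\Lambda,\qquad\epsilon_\Lambda=C\sum_{t\ge1}2^{(2d+8)t}e^{-\Lambda^{1/2}t/8}.$$
Choose $\Lambda$, depending only on $d$, so that $EW^2\le1/64$ and $EA^8\le4$. The Cauchy–Schwarz inequality and (16) give both claims. ∎

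## Appendix C. Proof of Lemma 4.5

Give every group the predictor distribution $Q_0$, and take $\theta=(\operatorname{logit}q)v_0$ with $q$ random. Given $q$, the responses are independent Bernoulli variables with mean $q$, unrelated to the predictors. The probability $P_q(y)$ of a response sequence of length $n$ is a polynomial in $q$ of degree $n$.

We identify $G$ with the distribution of $q$. Since $|v_0|\ge1$, it suffices to separate the means of $\operatorname{logit}q$. For a signed measure $\nu$, write $\nu(\phi)=\int\phi\,d\nu$, and let $\|\nu\|$ be the total mass of its variation $|\nu|$.

We use three standard facts about the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$. It is subadditive over products. It does not increase when we pass from $q$ to the responses. Its square root bounds the total variation distance.

*Part (a).* Put $a=1/(4k)$ and $J=J_0+\lceil\log_2M\rceil$, with $J_0\ge2$ a large absolute constant. On $[aJ^{-3},a]$, no polynomial $P$ of degree at most $J$ is uniformly within $1/4$ of the logit function. Otherwise $|P-\log a|\le3\log J+1$ there, and Markov's inequality for derivatives of polynomials gives $|P'|\le4J^2(3\log J+1)/a$. It would follow that
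$$\log2-\tfrac12\le P(2aJ^{-3})-P(aJ^{-3})\le4(3\log J+1)/J,$$
which is false for large $J$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on this interval with $\|\nu\|=1$ that annihilates polynomials of degree at most $J$ and has $\nu(\operatorname{logit})\ge1/4$. Let $\mathbf 1_q$ denote the point mass at $q$, and set
$$G_\pm=(1-\pi)\mathbf 1_{1/2}+\pi(|\nu|\pm h\nu),\qquad\pi=\min(1,K-1)(a/J^3)^\gamma,\qquad h=\tfrac16(1+\pi M_k)^{-1/2}.$$
Since $\omega\le J^3/a$ on the support of $\nu$, both distributions lie in $\mathcal G_{\gamma,K}$. Their squared Hellinger distance is at most $2\pi h^2$. The groups of size at least $k$ therefore contribute total variation at most $(2\pi h^2M_k)^{1/2}\le1/4$.

Now take a group of size $n<k$. The absolute values of the coefficients of $q^m$ in $P_q(y)$ sum over $y$ to at most $\binom nm2^m$. This group contributes total variation at most
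$$\sum_y|\nu\{P_q(y)\}|\le\sum_{m>J}(2na)^m\le2^{-J}.$$
All such groups together contribute at most $M2^{-J}\le1/4$, so the pair is confusable. Its means differ by at least
$$\pi h/2=\tfrac1{12}(\pi^{-2}+M_k/\pi)^{-1/2}\ge cJ^{-3\gamma}(k^{2\gamma}+k^\gamma M_k)^{-1/2}.$$

*A measure for parts (b) and (c).* Let $p=1/(1+e^B)$, let $0<\varepsilon\le1/2-p$, and let $j$ be odd. Let $\nu$ be the signed measure representing the $j$th divided difference at $j+1$ equally spaced points from $p$ to $p+\varepsilon$. For smooth $\phi$, we have $\nu(\phi)=\phi^{(j)}(\zeta)/j!$ at some $\zeta\in[p,p+\varepsilon]$. In particular, $\nu$ annihilates polynomials of degree below $j$, and
$$\|\nu\|=\frac{(2j/\varepsilon)^j}{j!}\le(2e/\varepsilon)^j,\qquad \nu(\operatorname{logit})\ge\frac{(p+\varepsilon)^{-j}}j,\qquad 0\le\nu\{(q-p)^m\}\le\binom mj\varepsilon^{m-j}. \tag{17}$$

*Part (b).* Take $\varepsilon=1/2-p$, and let $j$ be the smallest odd integer that is at least $k$. Put $G_\pm=(|\nu|\pm h\nu)/\|\nu\|$, with $h=(1+m)^{-1/2}/3$. Groups of size below $k$ have the same distribution under both. The other groups contribute total variation at most $(2h^2m)^{1/2}<1/2$. By (17), the means differ by at least $2h\{\varepsilon/(2e)\}^j/j\ge ce^{-Ck}(1+m)^{-1/2}$.

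*Part (c).* Let $R^2=p(1-p)/\mu$. The condition $\mu<e^B$ is equivalent to $R>p$. Choose $\varepsilon$ small enough that also $R-\varepsilon>p+\varepsilon$. Let $j$ be the largest odd integer with $(2eR/\varepsilon)^j\le M^{1/2}$, so that $j$ has order $\log M$. Set
$$G_\pm=\tfrac12\mathbf 1_p+\frac{|\nu|}{2\|\nu\|}\pm h\nu,\qquad h=\frac{(R-\varepsilon)^{j+1}}{4RM^{1/2}}.$$
By (17), $h\|\nu\|\le1/4$, so these are probability distributions in $\mathcal G_B$.

Given the size $n$, the induced response probabilities $P_\pm$ satisfy $P_++P_-\ge P_p$. Moreover,
$$\sum_y\frac{P_q(y)P_{q'}(y)}{P_p(y)}=\Big\{1+\frac{(q-p)(q'-p)}{p(1-p)}\Big\}^n .$$
For geometric $n$, the right side has expectation $\{1-(q-p)(q'-p)/R^2\}^{-1}$. The squared Hellinger distance for one group, size included, is therefore at most
$$4h^2\sum_{m\ge j}R^{-2m}\big[\nu\{(q-p)^m\}\big]^2\le4h^2\Big\{\sum_{m\ge j}\binom mj\varepsilon^{m-j}R^{-m}\Big\}^2=\frac{4h^2R^2}{(R-\varepsilon)^{2j+2}}=\frac1{4M}.$$
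So the pair is confusable. Its means differ by at least
$$cM^{-1/2}j^{-1}\Big(\frac{R-\varepsilon}{p+\varepsilon}\Big)^j.$$
This exceeds $M^{-1/2+\eta}$ for some $\eta>0$ and all large $M$. ∎

## Appendix D. Proof of Proposition 5.5

Use one fixed block length $L$ in every trial. End the epoch at the first trial in which both blocks satisfy $\lambda_{\min}(\sum_jx_jx_j^T)\ge\kappa L/2$. Take $w$ to maximize
$$\sum_j\Big\{y_jx_j^Tv-\int_0^{x_j^Tv}F(t)\,dt\Big\}$$
over $|v|\le B$, with the sum over the pilot block. Define $\xi$, $H$, $\mathcal R$ and the series (6) as before. The length $T$ now depends only on the predictors. The constants below do not depend on $L$.

Work on the box $U_B$. Choose its width $r\le1/(2\sqrt d)$ so small that $F$ extends holomorphically, with $\operatorname{Re}F'\ge c$, to all points $x^Tz$ with $|x|\le1$ and $z\in U_B$. Step 1 of Appendix A gives $|g|\le C\sup|\phi|$. The Hermitian part of $H(z)$ has smallest eigenvalue at least $cL$. Hence the conclusion of Lemma 4.2 holds on $U_B$ with $V=C|\xi|/L$.

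Condition on the predictors. In the final trial the pilot criterion is $cL$-strongly concave on the ball. Thus $|w-\theta|$ is at most $C/L$ times the norm of its gradient at $\theta$, and $E_\theta|w-\theta|^2\le C/L$. It follows that
$$E_\theta|\xi|^2\le\sigma^2L+CL^2E_\theta|w-\theta|^2\le CL.$$
Therefore $E_\theta(V^2\mid T)\le C/L$.

Fix $L$ so large that this bound is at most $1/8$ and, by the matrix Chernoff bound, each trial ends the epoch with probability at least $1/2$. Then $T/(2L)$ is geometric, and $E_\theta e^{\rho T}\le2$ for a constant $\rho>0$. Hence $E_\theta(V^2e^{\rho T})\le1/4$.

The proof of Proposition 4.1 now applies on the fixed box $U_B$, with $A=1$. It gives $E|\delta_l|^2\le Ce^{-\rho k_l/2}$. The risk bound follows from (4), and (11) holds whenever $\inf_ke^{\rho k/4}S(k)>0$. ∎
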